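\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Capa}{\operatorname{Cap}}

\title{Optimal universal compression of all smooth symmetric functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dataset or a layer of neurons is a collection of $d$ interchangeable objects in $\R^m$. How few distinct objects can stand in for it? Wang, Luo, Poggio, Chuang and Ziyin showed that polylogarithmically many suffice for functions of the form $h(\sum_i g(w_i))$, with $g$ and $h$ analytic and independent of $d$. We remove this structural assumption and determine the optimal rates. One can keep $n$ of the objects, with integer multiplicities, so that \emph{every} symmetric function of \emph{every} smoothness $s$ changes by $O(n^{-s/m})$ times its norm, uniformly in $d$. This gains a factor $n$ even on the earlier class. For analytic symmetric functions, the optimal size for error $\varepsilon$ is $\Theta(\log^{m+1}(1/\varepsilon))$ if the objects must be kept, and $\Theta(\log^m(1/\varepsilon))$ if they may move. For real weights we find the exact leading constant. As a consequence, the dynamical lottery ticket hypothesis holds for two-layer $\tanh$ networks with no regularity assumption on the training map.
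\end{abstract}

\section{Introduction}

The cost of training grows with the number of examples and the number of neurons. In both cases the order of the items is irrelevant, and Wang et al.~\cite{wang} observed that this symmetry creates redundancy. Their universal compression theorem replaces $d$ bounded objects in $\R^m$ by $n$ weighted ones. With moments matched to order $k$, it bounds the error by
\begin{equation}\label{eq:old}
O\big(d\,n^{1-(k+1)/m}\big),
\end{equation}
and after optimizing $k$ it reaches error $\varepsilon$ with $n=O(\log^m(d/\varepsilon))$.

That theorem needs more than symmetry and smoothness. Its Assumption~1 asks for a deep-set representation
\begin{equation}\label{eq:deepset}
f(w_1,\dots,w_d)=h\Big(\sum_{i=1}^d g(w_i)\Big)
\end{equation}
with $g$ and $h$ analytic and independent of $d$. Pairwise losses can already fail this condition. Whether it holds for the output of a trained network, the main application, is left open in \cite{wang}.

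Here we show that symmetry and smoothness are enough. Our contributions are:
\begin{enumerate}
\item A stable form of the fundamental theorem of symmetric polynomials (FTSP): a bounded analytic symmetric function is Lipschitz in the moments, with a constant independent of $d$ (Theorem~\ref{thm:ftsp}).
\item A compression theorem for all smooth symmetric functions, with matching lower bounds (Theorems~\ref{thm:main} and~\ref{thm:lower}). It improves \eqref{eq:old} to $O(d\,n^{-(k+1)/m})$, serves all orders of smoothness at once, and adapts to the intrinsic dimension.
\item The exact constant in front of $\log^m(1/\varepsilon)$ in the real-weight model of \cite{wang} (Theorem~\ref{thm:constant}).
\item A dynamical lottery ticket theorem whose hypotheses concern only the network, the data and the step sizes (Theorem~\ref{thm:lth}).
\end{enumerate}
The proofs are collected in the appendices.

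\section{Problem Setting}\label{sec:setting}

Two examples show why one wants to go beyond \eqref{eq:deepset}.

\paragraph{Data Permutation Symmetry.}
Contrastive and kernel losses couple pairs of examples. Take $m=1$, $d$ even and $f=d^{-2}\sum_{i,j}e^{w_iw_j}$. If \eqref{eq:deepset} holds with $C^2$ maps and $g$ takes values in $\R^p$, then the matrix $(\partial_i\partial_jf)_{i\le d/2<j}$ has rank at most $p$. Its entries are $2d^{-2}(1+w_iw_j)e^{w_iw_j}$. It is positive definite when $w_1,\dots,w_{d/2}$ are distinct and $w_{i+d/2}=w_i$, because all Taylor coefficients of $(1+t)e^t$ are positive. So $p\ge d/2$, and no fixed finite-dimensional $g$ works.

\paragraph{Neuron Permutation Symmetry.}
The output of a two-layer network is a sum over its neurons. During training each neuron is influenced by all the others. The trained output is still symmetric in the initial neurons, but it is no longer a sum over them.

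\paragraph{General Symmetric Functions.}
After rescaling, the objects lie in $K=[0,1]^m$. Write $\theta=(w_1,\dots,w_d)\in K^d$. A function on $K^d$ is \emph{symmetric} if it is invariant under permutations of the $w_i$. Throughout, $\|\cdot\|$ is the maximum modulus of the scalar coordinates, and derivatives carry the induced operator norm.

\begin{definition}[Smoothness]
For $s>0$ and $k=\lceil s\rceil-1$, let
\[
\|f\|_{C^s}=\max\Big\{\sup_{K^d}|f|,\ \sup_{\xi\ne\xi'}\frac{\|\nabla^kf(\xi)-\nabla^kf(\xi')\|}{\|\xi-\xi'\|^{s-k}}\Big\}.
\]
For a convex open set $\Omega\subset\C^m$ containing $K$, let $\|f\|_\Omega=\sup_{\Omega^d}|f|$ if $f$ extends holomorphically to $\Omega^d$, and $\infty$ otherwise. For $0<\rho\le1$ we write $\|f\|_\rho$ when $\Omega=\{z:\operatorname{dist}(z,K)<\rho\}$.
\end{definition}

By the identity theorem, the extension of a symmetric function is symmetric. In each of these norms an \emph{average} $\frac1d\sum_ig(w_i)$ is bounded by the norm of $g$. Our bounds therefore apply to \eqref{eq:deepset}, with an extra factor $O(d)$, whenever $h$ is Lipschitz. The proof of \eqref{eq:old} likewise treats the derivative of $h$ as bounded.

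A general $f$ cannot be evaluated on fractionally weighted objects. This leads us to separate three operations.

\begin{definition}[Compression to size $n$]
A \emph{merging} is a tuple $\theta'\in K^d$ with at most $n$ distinct entries. A \emph{pruning} of $\theta$ is a merging whose entries all occur in $\theta$. A \emph{reweighting} of $\theta$ is a probability measure supported on at most $n$ entries of $\theta$.
\end{definition}

Mergings and prunings are stored as $n$ objects with integer multiplicities, and they are valid inputs of $f$. Reweighting is the operation used in \cite{wang}. Every pruning defines a reweighting.

\paragraph{Notation.}
We use multi-indices $\alpha\in\mathbb{Z}_{\ge0}^m$ and write $[d]=\{1,\dots,d\}$. The \emph{cells of level $j$} are the dyadic cubes of side $2^{-j}$, with boundaries assigned so that they form nested partitions of $K$. For $0<q\le m$ and $A\ge1$, we say that $\theta$ has \emph{dimension $(q,A)$} if its entries occupy at most $A2^{jq}$ cells of level $j$, for each $j\ge0$. Every $\theta$ has dimension $(m,1)$.

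\section{Related Works}

\paragraph{Compression in AI.}
The closest work is \cite{wang}, from which we take the problem and the strategy of matching moments within clusters. Local moment matching also appears in \cite{litterer,han}. A sequel \cite{wang2} compresses a fixed deep analytic network to a width polylogarithmic in $1/\varepsilon$. It preserves the input--output map of that network, and does not treat general symmetric functions or training. Levin and Chandrasekaran \cite{levin} compress inputs of broad classes of invariant functions by random sampling, which gives polynomial rates. Polynomial approximation of symmetric functions is studied in \cite{bachmayr}.

\paragraph{Quadrature.}
For averages and real weights, compression is positive quadrature. There the order $n^{-s/m}$, and lower bounds by functions vanishing at the nodes, are classical \cite{bakhvalov}. Upper bounds follow from Tchakaloff's theorem and Kolmogorov widths \cite{tchakaloff,novak}; see \cite{neumayer} for recent optimal results in Hilbert spaces. The new issues here are that $f$ is nonlinear and that the weights may have to be integers. Theorem~\ref{thm:constant} uses the width asymptotics of Zakharyuta and Nivoche, in the form proved in \cite{bandtlow}, and the maximal-volume principle \cite{goreinov}.

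\paragraph{Symmetric Functions and Integer Weights.}
Lemma~\ref{lem:integer} adapts the critical-point argument that G\"orlach, Riener and Wei{\ss}er \cite{grw} used to extend Timofte's degree principle \cite{timofte}. Our pruning applies the subset-sum argument of Eisenbrand and Shmonin \cite{es} at all scales together; see \cite{kow} for approximate versions of that argument. Powers of two are a standard hard example in that literature. Symmetric analytic functions on $L_\infty[0,1]$ are described through moments in \cite{galindo}. Our quantitative version for finite $d$ borrows F.~Wiener's argument for Bohr's inequality \cite{bohr}.

\section{Universal Compression Theorem}

We first show that moments control every analytic symmetric function, and then construct small configurations with nearly the right moments.

\subsection{Symmetric Functions are Stable in Their Moments}

Partition $[d]$ into nonempty blocks $I_1,\dots,I_M$. Call $f$ \emph{block-symmetric} if it is invariant under permutations within each block. For $x,y\in(\C^m)^d$ with $\|x\|,\|y\|\le1$, put
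\begin{equation}\label{eq:Delta}
p_{b,\alpha}(x)=\frac1{|I_b|}\sum_{i\in I_b}x_i^\alpha,\qquad
\Delta(x,y)=\max_b\,\sup_\alpha\,2^{-|\alpha|}\,|p_{b,\alpha}(x)-p_{b,\alpha}(y)|.
\end{equation}

\begin{theorem}[Stable FTSP]\label{thm:ftsp}
Let $R=240m^2$. Let $f$ be block-symmetric, holomorphic and bounded by $1$ on $\{\xi\in(\C^m)^d:\|\xi\|<R\}$. Then for $\|x\|,\|y\|\le1$,
\[
|f(x)-f(y)|\le2\Delta(x,y).
\]
\end{theorem}

Neither the sizes of the blocks nor their number enters the bound. We may therefore take the blocks to be the cells of an arbitrarily fine grid, however unevenly they are populated.

\subsection{Compression at the Optimal Rate}

\begin{theorem}[Universal Compression]\label{thm:main}
Let $\theta\in K^d$ have dimension $(q,A)$, and let $n\ge1$.
\begin{enumerate}
\item There is one pruning $\theta'$ of size $n$ such that, for every symmetric $f$, every $s>0$ and every $\rho\in(0,1]$,
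\begin{align}
|f(\theta)-f(\theta')|&\le C\,n^{-s/q}\,\|f\|_{C^s},\label{eq:smooth}\\
|f(\theta)-f(\theta')|&\le4\exp\big(-c_*\rho\,n^{1/(m+1)}\big)\,\|f\|_\rho.\label{eq:prune}
\end{align}
Here $c_*>0$ depends only on $m,q,A$, and $C$ only on $m,q,A,s$.
\item For each $\rho\in(0,1]$ there is a merging $\theta'$ of size $n$ such that, for every symmetric $f$,
\begin{equation}\label{eq:merge}
|f(\theta)-f(\theta')|\le16\cdot2^{-\rho\,n^{1/m}/2}\,\|f\|_\rho.
\end{equation}
\end{enumerate}
\end{theorem}

For the functions \eqref{eq:deepset}, the choice $s=k+1$, $q=m$ gives the error $O(d\,n^{-(k+1)/m})$. This is smaller than \eqref{eq:old} by a factor $n$. The bound \eqref{eq:smooth} also covers Lipschitz functions, such as the output of a ReLU network.

\paragraph{Compression rate lower bounds.}
All three rates are optimal for general $\theta$, and averages already show this.

\begin{theorem}[Optimality]\label{thm:lower}
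Let $n\ge1$.
\begin{enumerate}
\item If $d\ge3^mn$, there is $\theta\in K^d$ such that every merging $\theta'$ of size $n$ admits an average $f\neq0$ with, for all $s$ and $\rho$,
\[
|f(\theta)-f(\theta')|\ge\max\Big\{\tfrac18(6\pi m)^{-s}n^{-s/m}\|f\|_{C^s},\ \tfrac14e^{-6\pi m\rho\,n^{1/m}}\|f\|_\rho\Big\}.
\]
\item If $d\ge3^{m+1}n$, there is $\theta\in K^d$ such that every pruning $\theta'$ of size $n$ admits an average $f\neq0$ with, for all $\rho$,
\[
|f(\theta)-f(\theta')|\ge d^{-1}\exp\big(-C_m\,n^{1/(m+1)}\big)\,\|f\|_\rho,
\]
where $C_m$ depends only on $m$.
\end{enumerate}
\end{theorem}

In the worst case over $d$ and $\theta$, error $\varepsilon$ on the class $\|f\|_\rho\le1$ thus needs $\Theta(\log^m(1/\varepsilon))$ objects by merging and $\Theta(\log^{m+1}(1/\varepsilon))$ by pruning. The same orders hold as $d\to\infty$ with $\varepsilon=d^{-\gamma}$ and $\gamma>1$. This is the regime of \cite{wang}, in which the error of an unnormalized sum decays as a power of $d$. The order $\log^m$ appears there too. The order $\log^{m+1}$ is the exact price of keeping the objects and using integer weights at the same time.

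\subsection{The Exact Constant for Real Weights}

Real weights make sense for a \emph{functional}: a function $F$ on finitely supported probability measures on $K$ that is continuous in the weights when the atoms are fixed. Write $\mu_\theta=\frac1d\sum_i\delta_{w_i}$. A functional defines a symmetric function $f_D(\theta)=F(\mu_\theta)$ on $K^D$ for every $D$, and we set $\|F\|_\Omega=\sup_D\|f_D\|_\Omega$. Averages, pairwise losses and trained outputs are all examples. The best possible reweighting error is
\[
E(n,d)=\sup_{\theta\in K^d}\ \inf_\nu\ \sup_{\|F\|_\Omega\le1}|F(\mu_\theta)-F(\nu)|,
\]
where $\nu$ ranges over reweightings of $\theta$ of size $n$. Let $\Capa(K,\Omega)$ be the Bedford--Taylor capacity. It is the supremum of $\int_K(2i\partial\bar\partial u)^m$ over plurisubharmonic $u:\Omega\to(-1,0)$.

\begin{theorem}[Exact compression rate]\label{thm:constant}
Let $\Omega\supset K$ be bounded, open, convex and invariant under complex conjugation. Then, uniformly in $d>n$,
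\[
\lim_{n\to\infty}\frac{-\log E(n,d)}{n^{1/m}}=2\pi\Big(\frac{m!}{\Capa(K,\Omega)}\Big)^{1/m}.
\]
Hence the least size that guarantees error $\varepsilon$ for all $d$ is
\[
(1+o(1))\,\frac{\Capa(K,\Omega)}{(2\pi)^m\,m!}\,\log^m\frac1\varepsilon\qquad(\varepsilon\to0).
\]
\end{theorem}

The lower bound uses only averages. To leading order, preserving all analytic functionals costs no more than preserving the linear ones.

\section{Dynamical Lottery Ticket Hypothesis}

The lottery ticket hypothesis \cite{frankle} asks for a small subnetwork that trains as well as the full one. Its dynamical form \cite{wang} asks that the two agree throughout training. The proof in \cite{wang} assumes \eqref{eq:deepset} for the trained output. Our theorems need only a bound on $\|f\|_\rho$, which can be verified.

Let $w=(u,v)\in\R^{m-1}\times\R$ and $g(w,x)=v\,\sigma(u^\top x)$. A network with fixed weights $c_j\ge0$, $\sum_jc_j=1$, outputs $N(x)=\sum_jc_jg(w_j,x)$. On a batch $\mathcal B_t$, with step size $\eta_t\ge0$, it is updated by
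\begin{equation}\label{eq:sgd}
w_j\leftarrow w_j-\frac{\eta_t}{|\mathcal B_t|}\sum_{(x,y)\in\mathcal B_t}\big(N(x)-y\big)\,\nabla_wg(w_j,x).
\end{equation}
The full network has $c_j=1/d$, and then \eqref{eq:sgd} is stochastic gradient descent on the square loss in mean-field scaling. For other weights it is the compressed dynamics of \cite{wang}. All inputs and labels satisfy $\|x\|_1\le1$ and $|y|\le1$.

\begin{theorem}[Dynamical lottery tickets]\label{thm:lth}
Let $\sigma:\R\to\R$ extend to a bounded holomorphic function on a strip around $\R$, as $\tanh$ does. For $T>0$ there is $C=C(m,\sigma,T)$ with the following property. For every $d$, every initialization $\theta_0\in([-1,1]^m)^d$ and every $\varepsilon\in(0,\frac12]$, there is a weighted network of width at most $C\log^m(1/\varepsilon)$ whose output stays within $\varepsilon$ of that of the full network. This holds at every input and every step, for all batch sequences and all step sizes with $\sum_t\eta_t\le T$.

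One may require either that its initial neurons come from $\theta_0$, or that its weights are multiples of $1/d$. Both can be required at width $C\log^{m+1}(1/\varepsilon)$.
\end{theorem}

\section{Improving Neural Scaling Laws}

Suppose that $d$ objects achieve the loss $L_0+O(d^{-\gamma})$, and that the loss is a symmetric function of the objects. Suppose also that its $C^s$ norm is bounded and the dimension $(q,A)$ is fixed as $d$ grows. By \eqref{eq:smooth}, pruning to $n=\lceil d^{\gamma q/s}\rceil$ objects gives the loss $L_0+O(n^{-s/q})$. The exponent improves whenever $s>\gamma q$, and it does not involve the ambient dimension. If instead the norm $\|\cdot\|_\rho$ is bounded, \eqref{eq:merge} gives $L_0+O(2^{-\rho n^{1/m}/2})$ for a suitable $n=\Theta(\log^md)$. This extends the stretched-exponential law of \cite{wang} to losses without the form \eqref{eq:deepset}. As in that work, all $d$ objects are needed to compute the compression.

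\section{Discussion and Outlook}

Symmetry and smoothness alone determine how far a collection of objects can be compressed. Three limitations remain. First, our results are existence statements: pruning searches for equal subset sums, and merging solves a nonconvex problem. We do not claim efficient algorithms. Second, the constants grow quickly with $m$, and those in Theorem~\ref{thm:lth} grow with $T$. Third, the factor $d^{-1}$ in Theorem~\ref{thm:lower} leaves room for better pruning when $d$ is much larger than $1/\varepsilon$. It would also be interesting to find the exact constants for merging and pruning.

\appendix

\section{Lemmas and Proofs of Theorems}

\subsection{Theorem~\ref{thm:ftsp}}

We start with a single block of $D$ objects and write $p_\alpha$ for its moments. For a multiset $\lambda=\{\alpha_1,\dots,\alpha_\ell\}$ of $\ell\le D$ nonzero multi-indices, let $U_\lambda(x)$ be the mean of $x_{i_1}^{\alpha_1}\cdots x_{i_\ell}^{\alpha_\ell}$ over all tuples of distinct indices. Averaging monomials over permutations shows that the $U_\lambda$ span the symmetric polynomials. Moreover,
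\begin{equation}\label{eq:cycles}
U_\lambda=\frac1{D(D-1)\cdots(D-\ell+1)}\sum_{\pi\in S_\ell}\operatorname{sgn}(\pi)\prod_{\gamma\text{ cycle of }\pi}D\,p_{\alpha(\gamma)},\qquad\alpha(\gamma)=\sum_{r\in\gamma}\alpha_r.
\end{equation}
Indeed, after expanding the products, a tuple $(i_1,\dots,i_\ell)$ is counted with the sum of the signs of the permutations that fix it. That sum is $1$ if the indices are distinct and $0$ otherwise.

\begin{lemma}\label{lem:poly}
Let $P$ be a symmetric homogeneous polynomial of degree $k\ge1$ on $(\C^m)^D$, with $|P(\xi)|\le1$ for $\|\xi\|\le1$. If $\|x\|,\|y\|\le1$ and $\Delta(x,y)\le\delta$, then $|P(x)-P(y)|\le(48m^2)^k\delta$.
\end{lemma}

\begin{proof}
Write $P=\sum_\lambda a_\lambda U_\lambda$, where $\sum_r|\alpha_r|=k$ in each term. There are $2^{k-1}$ compositions of $k$, and at most $m^r$ multi-indices of degree $r$. So there are at most $(2m)^k$ terms.

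To bound the coefficients, take complex numbers $t_\alpha$ for $1\le|\alpha|\le k$, with $|t_\alpha|\le(3m)^{-|\alpha|}$. Then $\sum_\alpha|t_\alpha|\le\frac12$. Hence $1+2\operatorname{Re}\sum_\alpha t_\alpha\bar z^\alpha$ is a probability density for the Haar measure on the torus $|z_1|=\dots=|z_m|=1$. Under it, $z^\alpha$ has mean $t_\alpha$. If the $D$ objects are drawn independently from this density, the mean of $P$ is $\sum_\lambda a_\lambda t_{\alpha_1}\cdots t_{\alpha_\ell}$. This polynomial in $t$ is therefore bounded by $1$. Distinct $\lambda$ give distinct monomials, so Cauchy's estimate yields $|a_\lambda|\le(3m)^k$.

In \eqref{eq:cycles}, the absolute values of the coefficients of the products of moments add up to
\[
\prod_{r=0}^{\ell-1}\frac{D+r}{D-r}\le\prod_{r=0}^{\ell-1}\frac{\ell+r}{\ell-r}=\binom{2\ell-1}{\ell}\le4^k.
\]
Here we used $\sum_\pi D^{\#\text{cycles}(\pi)}=D(D+1)\cdots(D+\ell-1)$. All moments of $x$ and $y$ have modulus at most $1$. So each product changes by at most $\sum_\gamma2^{|\alpha(\gamma)|}\delta\le2^k\delta$ between $x$ and $y$. The total change is at most $(2m\cdot3m\cdot4\cdot2)^k\delta$.
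\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ftsp}]
The claim is trivial if $\Delta(x,y)\ge1$. Otherwise fix $\delta$ with $\Delta(x,y)<\delta<1$. We use Wiener's inequality \cite{bohr}: if $\sum_kb_k\zeta^k$ is bounded by $1$ on the unit disc, then $|b_k|\le1-|b_0|^2$ for $k\ge1$.

Let $x_b,y_b$ be the restrictions of $x,y$ to block $b$. Let $u$ be any symmetric holomorphic function of that block, bounded by $1$ on $\|\xi\|<R$. Write $u=\sum_ku_k$ for its homogeneous expansion, and put $a=|u_0|$. Wiener's inequality for $\zeta\mapsto u(R\zeta\xi)$ gives $|u_k(\xi)|\le(1-a^2)R^{-k}$ for $\|\xi\|\le1$ and $k\ge1$. With Lemma~\ref{lem:poly}, this gives
\[
|u(x_b)|\le a+\frac{1-a^2}4,\qquad|u(y_b)-u(x_b)|\le(1-a^2)\,\delta\sum_{k\ge1}5^{-k}=\frac{(1-a^2)\delta}4.
\]
Define $\Lambda_{b,t}u=(1-t)u(x_b)+t\,u(y_b)$. For complex $t$ with $|t|\le1/\delta$ we obtain
\[
|\Lambda_{b,t}u|\le a+\tfrac12(1-a^2)\le1.
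\]

Now apply $\Lambda_{1,t},\dots,\Lambda_{M,t}$ to $f$, one block after another. After each step, the function of the remaining blocks is holomorphic, block-symmetric and bounded by $1$. The result is a polynomial $\phi(t)$ with $\phi(0)=f(x)$, $\phi(1)=f(y)$ and $|\phi(t)|\le1$ for $|t|\le1/\delta$. The Schwarz lemma gives $|\phi(1)-\phi(0)|\le2\delta$. Let $\delta$ decrease to $\Delta(x,y)$.
\end{proof}

\subsection{A multiscale error bound}

Suppose that $w_i$ and $w_i'$ lie in the same cell of level $J$ for every $i$. For $j\le J$, let $z^j\in K^d$ list the centers of the level-$j$ cells containing $w_1,\dots,w_d$. Group the indices into blocks by their level-$j$ cell, and with these blocks put
\[
\Delta_j=\Delta\big(2^{j+1}(\theta-z^j),\,2^{j+1}(\theta'-z^j)\big).
\]

\begin{lemma}\label{lem:multi}
For every symmetric $f$,
\[
|f(\theta)-f(\theta')|\le C_{m,s}\,\|f\|_{C^s}\Big(2^{-Js}+\sum_{j=0}^J2^{-js}\Delta_j\Big).
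\]
If $j\le J$ and $2^j\ge R/\rho$, then also $|f(\theta)-f(\theta')|\le2\|f\|_\rho\,\Delta_j$.
\end{lemma}

\begin{proof}
The second claim is Theorem~\ref{thm:ftsp} applied to $\xi\mapsto f(z^j+2^{-j-1}\xi)$.

For the first, assume $\|f\|_{C^s}=1$. Let $T_j$ be the Taylor polynomial of $f$ at $z^j$ of degree $k=\lceil s\rceil-1$. The real boxes $X_j=\{\xi:\|\xi-z^j\|\le2^{-j-1}\}\subset K^d$ are nested and contain $\theta$ and $\theta'$. Taylor's theorem gives $|f-T_j|\le2^{-js}$ on $X_j$. Put $P_0=T_0$ and $P_j=T_j-T_{j-1}$. Then
\[
f=(f-T_J)+\sum_{j=0}^JP_j,\qquad|P_j|\le(1+2^s)\,2^{-js}\ \text{ on }X_j.
\]
Permutations within the level-$j$ blocks fix $z^0,\dots,z^j$, so $P_j$ is block-symmetric at level $j$.

Next, a polynomial $P$ of degree at most $k$ that is bounded by $1$ on the real unit cube is bounded by a constant $C_{k,R}$ on the complex polydisc $\|\xi\|<R$, in any number of variables. To see this, write $\xi=u+iv$. The bivariate polynomial $(a,b)\mapsto P((au+bv)/(2R))$ is bounded by $1$ on $[-1,1]^2$, and its value at $(2R,2iR)$ is $P(\xi)$. The bound follows because bivariate polynomials of degree at most $k$ form a finite-dimensional space.

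Theorem~\ref{thm:ftsp}, applied to $\xi\mapsto P_j(z^j+2^{-j-1}\xi)$, now gives $|P_j(\theta)-P_j(\theta')|\le2C_{k,R}(1+2^s)2^{-js}\Delta_j$. The term $f-T_J$ contributes at most $2\cdot2^{-Js}$.
\end{proof}

\subsection{Theorem~\ref{thm:main}: pruning}

\begin{proof}
Fix $J\ge0$, and for $0\le j\le J$ set
\[
\kappa=2^{Jq/(m+1)},\qquad k_j=\max\{(J-j)^2,\lfloor\kappa2^{-j}\rfloor\},\qquad M_j=A2^{jq}.
\]

\emph{Construction.} Give each object an integer vector $a_i$. Its coordinates are indexed by a level $j\le J$, an occupied cell $Q$ of that level, and a multi-index with $|\alpha|\le k_j$. Let $a_i(j,Q,\alpha)=0$ if $w_i\notin Q$, and otherwise
\[
a_i(j,Q,\alpha)=\big\lfloor2^{k_j}\big(2^{j+1}(w_i-z_i^j)\big)^\alpha\big\rfloor\in[-2^{k_j},2^{k_j}].
\]
Among all $c\in\mathbb{Z}_{\ge0}^d$ with $\sum_ic_ia_i=\sum_ia_i$, choose one whose support $S$ is smallest. Let $\theta'$ contain $c_i$ copies of each $w_i$.

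The coordinates with $\alpha=0$ show that every cell keeps its number of objects. So $\theta'$ has $d$ entries, and we can order them so that $w_i'$ and $w_i$ share a level-$J$ cell. For $|\alpha|\le k_j$, the rounded cell moments of $\theta$ and $\theta'$ agree, so the true ones differ by at most $2^{-k_j}$. For $|\alpha|>k_j$, the term in \eqref{eq:Delta} is at most $2\cdot2^{-|\alpha|}$. Hence
\begin{equation}\label{eq:Dj}
\Delta_j\le2^{-k_j}\qquad(0\le j\le J).
\end{equation}

\emph{Size.} Following \cite{es}, we claim that the subset sums of $(a_i)_{i\in S}$ are distinct. Otherwise two disjoint sets $S_+,S_-\subset S$, with $S_-\ne\emptyset$, have equal sums. Subtracting $\min_{i\in S_-}c_i$ from each $c_i$ on $S_-$, and adding it to each $c_i$ on $S_+$, would shrink the support.

Let $n_Q$ be the number of $i\in S$ with $w_i\in Q$. The coordinate $(j,Q,\alpha)$ of a subset sum takes at most $1+2^{k_j+1}n_Q$ values. Therefore
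\[
|S|\le\sum_j(k_j+1)^m\sum_Q\log_2(1+2^{k_j+1}n_Q)\le\sum_j(k_j+1)^mM_j\log_2\Big(1+\frac{2^{k_j+1}|S|}{M_j}\Big).
\]
The second step uses concavity of the logarithm, and that $M\log(1+X/M)$ increases with $M$.

Put $B=|S|/M_J$ and suppose $B\ge1$. Since $|S|/M_j=B2^{(J-j)q}\le B2^{mk_j}$, the last logarithm is at most $(k_j+1)(m+1+\log_2B)$. Also $k_j+1\le\max\{(J-j)^2+1,\,2\kappa2^{-j}\}$. Using $\kappa^{m+1}=2^{Jq}$ and $q\le m$, we get
\[
\frac B{m+1+\log_2B}\le\sum_{j=0}^J2^{-(J-j)q}(k_j+1)^{m+1}\le\sum_{r\ge0}2^{-rq}(r^2+1)^{m+1}+2^{m+2}.
\]
Thus $|S|\le B_0A2^{Jq}$ for a constant $B_0=B_0(m,q)\ge1$.

\emph{Error.} If $n<B_0A$, take $d$ copies of $w_1$ instead. The error is at most $2\sup|f|$, so both bounds hold for suitable constants. Otherwise let $J$ be the largest integer with $B_0A2^{Jq}\le n$. Then $2^{Jq}>n/(2^qB_0A)$. By Lemma~\ref{lem:multi} and \eqref{eq:Dj}, the error is at most
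\[
C_{m,s}\,\|f\|_{C^s}\,2^{-Js}\Big(1+\sum_{r\ge0}2^{rs-r^2}\Big),
\]
which proves \eqref{eq:smooth}.

For \eqref{eq:prune}, let $j$ be the least integer with $2^j\ge R/\rho$. If $j\le J$, the error is at most $2\cdot2^{-k_j}\|f\|_\rho\le4\cdot2^{-\kappa2^{-j}}\|f\|_\rho$. If $j>J$, then $\kappa2^{-j}\le\frac12$ and the last bound holds trivially. Finally, $2^{-j}\ge\rho/(2R)$ and $\kappa\ge(n/(2^qB_0A))^{1/(m+1)}$.
\end{proof}

\subsection{Theorem~\ref{thm:main}: merging}

The next lemma is a version of Tchakaloff's theorem with integer weights. It adapts the proof of \cite[Theorem 14]{grw} to keep the points inside a cube.

\begin{lemma}\label{lem:integer}
For $k\ge1$ and $x\in([-1,1]^m)^D$, there is $y\in([-1,1]^m)^D$ with at most $(k+2)^m$ distinct entries such that $p_\alpha(y)=p_\alpha(x)$ for all $|\alpha|\le k$.
\end{lemma}

\begin{proof}
For $\tau>0$, let $y^\tau$ minimize
\[
\tau\sum_{|\alpha|\le k}\big(p_\alpha(y)-p_\alpha(x)\big)^2+\frac1D\sum_{i=1}^D\sum_{a=1}^my_{ia}^{k+1}
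\]
over $([-1,1]^m)^D$. Comparison with $y=x$ shows that the first term is at most $2m$ at $y^\tau$. Define $P(u)=2\tau\sum_{|\alpha|\le k}(p_\alpha(y^\tau)-p_\alpha(x))u^\alpha$.

Consider an entry $u$ of $y^\tau$ in the relative interior of a face of the cube with $r$ free coordinates. By stationarity, each free coordinate $a$ satisfies
\[
(k+1)u_a^k=-\partial_aP(u).
\]
These equations are the same for all entries in that face, and their right sides have degree less than $k$. On their solution set in the face, a monomial in the free coordinates with some exponent at least $k$ equals a polynomial of smaller total degree. So the polynomial functions on that set form a space of dimension at most $k^r$. Polynomials interpolate arbitrary values on finite sets, so the set has at most $k^r$ points.

Summing over faces, $y^\tau$ has at most $\sum_r\binom mr2^{m-r}k^r=(k+2)^m$ distinct entries. This property passes to limits. Any limit point of $y^\tau$ as $\tau\to\infty$ has the required moments.
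\end{proof}

\begin{proof}[Proof of \eqref{eq:merge}]
Let $L=\lceil1/\rho\rceil\le2/\rho$ and $k=\lfloor n^{1/m}/L\rfloor-2$, so that $k>\rho n^{1/m}/2-3$. If $k\le0$, the claimed bound is at least $2\|f\|_\rho$ and any merging works.

Otherwise divide $K$ into $L^m$ equal cubes, and apply Lemma~\ref{lem:integer} in each after rescaling. This gives $\theta'$ with at most $L^m(k+2)^m\le n$ distinct entries. Let $z$ list the centers of the cubes of the $w_i$, so that $\|\theta-z\|,\|\theta'-z\|\le\rho/2$. The function
\[
\phi(\zeta)=f\big(z+\zeta(\theta-z)\big)-f\big(z+\zeta(\theta'-z)\big)
\]
is holomorphic and bounded by $2\|f\|_\rho$ for $|\zeta|<2$.

The homogeneous Taylor terms of $f$ at $z$ are block-symmetric, with one block per occupied cube. They are thus combinations of products of polynomials $U_\lambda$, one for each block. By \eqref{eq:cycles}, the terms of degree at most $k$ depend only on block moments of order at most $k$. So $\phi$ vanishes to order $k+1$ at $0$, and the Schwarz lemma gives $|\phi(1)|\le2^{-k}\|f\|_\rho$.
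\end{proof}

\section{The compression rates are optimal}

\subsection{Theorem~\ref{thm:lower}}

For an integer $\kappa\ge2$, let $\Gamma=\{0,\frac1\kappa,\dots,\frac{\kappa-1}\kappa\}^m$ and
\[
\Phi(w)=\kappa^{-m/2}\big(e^{2\pi i\langle\alpha,w\rangle}\big)_{\alpha\in\{0,\dots,\kappa-1\}^m}.
\]
For real $w$ this is a Euclidean unit vector, and $(\Phi(y))_{y\in\Gamma}$ is an orthonormal basis.

Call $g$ a \emph{test function} if it is a $1$-periodic trigonometric polynomial of degree at most $\kappa$ in each variable, with $|g|\le1$ on $\R^m$. Bernstein's inequalities, applied one variable at a time, give $|\partial^\alpha g|\le(2\pi\kappa)^{|\alpha|}$ on $\R^m$ and $|g(u+iv)|\le e^{2\pi\kappa\sum_a|v_a|}$. With $\omega=2\pi m\kappa$ and $k=\lceil s\rceil-1$, it follows that $\|\nabla^kg(u)-\nabla^kg(u')\|\le\omega^k\min\{2,\omega\|u-u'\|\}$. So the average $f$ of a test function satisfies
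\begin{equation}\label{eq:test}
\|f\|_{C^s}\le2\omega^s,\qquad\|f\|_\rho\le e^{\omega\rho}.
\end{equation}

\begin{proof}[Proof of part 1]
Take $\kappa=\lceil(2n)^{1/m}\rceil\le3n^{1/m}$. Let $\theta$ contain each point of $\Gamma$ at least $\lfloor d/\kappa^m\rfloor\ge d/(2\kappa^m)$ times. Given $\theta'$, let $\Pi$ be the orthogonal projection onto the orthogonal complement of the vectors $\Phi(w_i')$. Then $g(w)=\|\Pi\Phi(w)\|_2^2$ is a nonnegative test function that vanishes on the entries of $\theta'$. Moreover,
\[
\sum_{y\in\Gamma}g(y)=\operatorname{tr}\Pi\ge\kappa^m-n\ge\kappa^m/2.
\]
Its average satisfies $f(\theta)-f(\theta')\ge\frac14$. Now use \eqref{eq:test} and $\omega\le6\pi m\,n^{1/m}$.
\end{proof}

\begin{proof}[Proof of part 2]
Take
\[
\kappa=\lfloor(2n)^{1/(m+1)}\rfloor+1,\qquad D=\kappa(\kappa^m-1),\qquad\eta=(100D\kappa^24^\kappa)^{-1}.
\]
Then $2\le\kappa\le3n^{1/(m+1)}$ and $n<D<d$. For each $y\in\Gamma\setminus\{0\}$ and $0\le\ell<\kappa$, place one \emph{displaced} object at $y+(\eta2^\ell,0,\dots,0)$. These are $D$ distinct points of $K$. Place the remaining objects at $0$.

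Let a pruning $\theta'$ give the displaced objects multiplicities $c_{y,\ell}$, and write $\mathcal E(g)=\sum_ig(w_i')-\sum_ig(w_i)$. For $y\in\Gamma$ consider the test functions
\[
\varphi_y(w)=|\langle\Phi(w),\Phi(y)\rangle|^2,\qquad\chi_y(w)=\varphi_y(w)\sin\big(2\pi(w-y)_1\big).
\]
At $y'\in\Gamma$ we have $\varphi_y=\delta_{yy'}$, and $\nabla\varphi_y=0$ because $0\le\varphi_y\le1$. Hence $\chi_y=0$ and $\partial_1\chi_y=2\pi\delta_{yy'}$ there. At a displaced object, the first-order expansion of a test function about the associated grid point has remainder at most $2\pi^2\kappa^2(\eta2^\kappa)^2\le\eta/(5D)$.

Suppose that $|\mathcal E(g)|<\eta$ for all the functions $\varphi_y$ and $\chi_y$. The function $1-\varphi_0$ vanishes at $0$ and lies in $[\frac12,1]$ at the displaced objects. Since $\mathcal E(1-\varphi_0)=-\mathcal E(\varphi_0)$, this gives $\sum_{y,\ell}c_{y,\ell}\le2(D+\eta)\le4D$. So the remainders in any $\mathcal E(g)$ add up to at most $\eta$. For $y\ne0$ we conclude that
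\[
\Big|\sum_\ell(c_{y,\ell}-1)\Big|<2\eta,\qquad2\pi\eta\,\Big|\sum_\ell(c_{y,\ell}-1)2^\ell\Big|<2\eta.
\]
Both sums are integers, so both vanish. The $c_{y,\ell}$ thus express $2^\kappa-1$ as a sum of exactly $\kappa$ powers of two. If a power were repeated, carrying would lead to a binary expansion with fewer than $\kappa$ ones, which is impossible. So every $c_{y,\ell}$ equals $1$, and $\theta'$ has more than $n$ distinct entries.

Hence every pruning of size $n$ has $|\mathcal E(g)|\ge\eta$ for some test function $g$. By \eqref{eq:test}, its average changes by at least $d^{-1}\eta\,e^{-2\pi m\kappa}\|f\|_\rho$. Since $\log(1/\eta)=O_m(\kappa)$, the claim follows.
\end{proof}

\subsection{Theorem~\ref{thm:constant}}

We first reduce nonlinear functionals to linear ones on the same domain.

\begin{lemma}\label{lem:linear}
Let $0<\delta\le\frac12$. Let $\mu,\nu$ be finitely supported probability measures on $K$ such that $|\int g\,d(\nu-\mu)|\le\delta$ for every holomorphic $g$ on $\Omega$ with $|g|\le1$. Then every functional satisfies
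\[
|F(\mu)-F(\nu)|\le C_\Omega\,\|F\|_\Omega\,\delta\log(1/\delta).
\]
\end{lemma}

\begin{proof}
Fix $w_0\in K$. By Montel's theorem and the maximum principle, there is $r\in(0,1)$ such that $|\psi|\le r$ on $K$ for every holomorphic $\psi$ on $\Omega$ with $|\psi|\le1$ and $\psi(w_0)=0$. Put $\beta=\sum_{j\ge1}\min\{\delta,2r^j\}$, which is $O(\delta\log(1/\delta))$.

Let $g$ be holomorphic and nonconstant on $\Omega$, with $|g|\le1$. Set $a=g(w_0)$ and $\psi=(g-a)/(1-\bar ag)$. Then
\[
g=a+(1-|a|^2)\sum_{j\ge1}(-\bar a)^{j-1}\psi^j,\qquad1-|g|^2=\frac{(1-|a|^2)(1-|\psi|^2)}{|1+\bar a\psi|^2}.
\]
The first identity gives $|\int g\,d(\nu-\mu)|\le(1-|a|^2)\beta$. The second gives $1-|g|\ge(1-|a|^2)(1-r)/4$ on $K$. Hence the complex measure $\mu_t=\mu+t(\nu-\mu)$ satisfies $|\int g\,d\mu_t|\le1$ for $|t|\le t_0=(1-r)/(4\beta)$. This also holds for constant $g$.

Assume $\|F\|_\Omega=1$. Integrating one variable at a time shows that the polynomial $\phi(t)=\int f_D\,d\mu_t^{\otimes D}$ is bounded by $1$ for $|t|\le t_0$. So $|\phi(1)-\phi(0)|\le2/t_0$, by the Schwarz lemma if $t_0>1$ and trivially otherwise.

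Now $\phi(0)$ is the expected value of $F$ at the empirical measure of $D$ independent samples from $\mu$. By the law of large numbers and continuity in the weights, it tends to $F(\mu)$ as $D\to\infty$. Likewise $\phi(1)\to F(\nu)$.
\end{proof}

Let $W_n$ be the Kolmogorov width of the holomorphic functions on $\Omega$ bounded by $1$. That is, $W_n$ is the infimum, over complex subspaces of $C(K)$ of dimension at most $n$, of the largest distance from such a function to the subspace. By \cite[Theorem 1.1]{bandtlow}, if $\Omega$ is strictly hyperconvex and $K\subset\Omega$ is compact and non-pluripolar, then
\begin{equation}\label{eq:width}
\lim_{n\to\infty}n^{-1/m}\log(1/W_n)=2\pi\big(m!/\Capa(K,\Omega)\big)^{1/m}.
\end{equation}
Strictly hyperconvex means that $\Omega=\{\varrho<0\}$ for a continuous plurisubharmonic exhaustion $\varrho:\Omega'\to(-\infty,1)$ of a bounded domain $\Omega'$. For our convex $\Omega$, take $\varrho$ to be the Minkowski functional about an interior point, minus $1$. A real cube is non-pluripolar, so \eqref{eq:width} applies.

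\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Let $\mathcal G$ be the set of holomorphic $g$ on $\Omega$ with $|g|\le1$ and $g(\bar z)=\overline{g(z)}$. These functions are real on $K$. Every holomorphic $g$ with $|g|\le1$ equals $g^{(1)}+ig^{(2)}$ for some $g^{(1)},g^{(2)}\in\mathcal G$. Define
\[
V_n=\max\big\{|\det(g_i(x_j))_{i,j\le n}|:\ g_i\in\mathcal G,\ x_j\in K\big\},\qquad\gamma_n=V_{n+1}/V_n.
\]
The maximum exists by Montel's theorem. It is positive because $\mathcal G$ contains a nonzero multiple of every monomial.

\emph{Upper bound.} Take a maximizer for $V_n$. Interpolate $g\in\mathcal G$ at $x_1,\dots,x_n$ from the span of $g_1,\dots,g_n$. By the Schur complement formula, the interpolation error at $x\in K$ is, up to sign, a determinant of order $n+1$ of the above kind divided by $V_n$. It is therefore at most $\gamma_n$. Hence $W_n\le2\gamma_n$.

By Carath\'eodory's theorem, any $\theta$ has a reweighting $\nu$ of size $n+1$ that matches the integrals of $g_1,\dots,g_n$ against $\mu_\theta$. Lemma~\ref{lem:linear} applies with $\delta=4\gamma_n$ once this is at most $\frac12$. So $E(n+1,d)=O(\gamma_n\log(1/\gamma_n))$.

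\emph{Lower bound.} Take a maximizer for $V_{n+1}$. By Cramer's rule, the span of its functions contains $\ell_1,\dots,\ell_{n+1}$ with $\ell_j(x_i)=\delta_{ij}$ and $\sup_\Omega|\ell_j|\le(n+1)/\gamma_n$. For $d>n$, let $\theta$ consist of the points $x_j$, each repeated at least $\lfloor d/(n+1)\rfloor\ge d/(2n+2)$ times. A reweighting of size $n$ omits some $x_j$. Testing with $\ell_j$ gives $E(n,d)\ge\gamma_n/(2(n+1)^2)$.

Similarly, any subspace of dimension at most $n$ is annihilated by some $\sum_jb_j\delta_{x_j}$ with $\sum_j|b_j|=1$. For some $j$, the function $\ell_j$ is then at distance at least $|b_j|\ge1/(n+1)$ from the subspace. Hence $W_n\ge\gamma_n/(n+1)^2$.

Thus $\log\gamma_n=\log W_n+O(\log n)$, and in particular $\gamma_n\to0$. The two bounds on $E$, together with \eqref{eq:width}, prove the theorem.
\end{proof}

\section{Proof of the dynamical lottery ticket theorem}

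\begin{proof}[Proof of Theorem~\ref{thm:lth}]
Fix the batches, the step sizes, a number of steps and an input. Let $f(\theta_0)$ be the resulting output of the full network. It is symmetric, since \eqref{eq:sgd} commutes with permutations of the neurons. We bound its analytic norm. All constants below depend only on $m,\sigma,T$.

Choose $b>0$ and $S\ge1$ such that $\sigma$ is holomorphic near the strip $|\operatorname{Im}z|\le b$ and $|\sigma|,|\sigma'|,|\sigma''|\le S$ on it. Along a real trajectory, $V_t=\max_i|v_i|$ satisfies $V_{t+1}\le V_t+\eta_tS(SV_t+1)$. Hence $SV_t+1\le(S+1)e^{S^2T}$. In step $t$, each coordinate of $u_i$ moves by at most $\eta_t(SV_t+1)SV_t$. So all real trajectories stay in a cube $[-B,B]^{md}$.

Let $\mathcal U$ be the convex set of complex points at distance less than $b$ from this cube. On $\mathcal U$ we have $|\operatorname{Im}u_i^\top x|\le b$. Therefore $g(w_i,x)$, $\nabla_wg(w_i,x)$ and the average $N(x)$ are holomorphic, bounded and Lipschitz there, uniformly in $d$. The update \eqref{eq:sgd} thus has the form $\theta\mapsto\theta-\eta_t\Psi_t(\theta)$, with $\Psi_t$ holomorphic and $H$-Lipschitz on $\mathcal U$ for some constant $H$.

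Start a complex trajectory at distance less than $be^{-HT}$ from a real initialization. Each step multiplies its distance to the real trajectory by at most $1+\eta_tH$. By induction the distance stays below $b$, so the complex trajectory stays in $\mathcal U$. After rescaling $[-1,1]^m$ to $K$, we get $\|f\|_\rho\le C'$ for constants $\rho$ and $C'$.

Equal neurons remain equal under \eqref{eq:sgd}. So the trained output of a weighted network depends only on its initial measure $\sum_jc_j\delta_{w_j}$, and it is continuous in the $c_j$. It is therefore a functional $F$. The bound just proved holds at every width, so $\|F\|_\Omega\le C'$ for the $\rho$-neighborhood $\Omega$ of $K$.

Theorem~\ref{thm:constant} now gives the network with neurons from $\theta_0$. Inequality \eqref{eq:merge} gives the one with weights in $\frac1d\mathbb Z$, and \eqref{eq:prune} gives the one with both properties. Each compression works for all functions within the norm bound, so it does not depend on the batches, the step sizes, the step or the input.
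\end{proof}

\end{document}
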